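\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}

\title{\bf A Short Proof of a Corrected Oracle Bound for Transfer Learning in Degree-Corrected Mixed Membership Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Related networks can help to estimate the eigenspace of a target network. He, Qin and Tang (2026) do this in the Degree-Corrected Mixed-Membership model by pooling spectral projectors, sketching the average and fine-tuning on the target. Their main theorem bounds the risk of this estimator. We show that the bound is false as printed, so that it cannot be proved at full strength, and we give a short proof of a corrected bound. The corrected bound keeps the leading term, which carries the enlarged eigenvalue gap, and implies the printed inequality under explicit conditions. The proof needs only the second moment of the network noise. It uses no perturbation series, no sample splitting and no relation between the sketch size and the number of power iterations. Four block-model examples show that none of our four changes to the right-hand side can be omitted.
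\end{abstract}

\section{Introduction}

Networks observed on the same nodes often have part of their latent structure in common. If the common part is weak in the network of interest, one can learn it from the other networks and remove it. What remains may have a much larger eigenvalue gap. \cite{he2026} develop this idea for the Degree-Corrected Mixed-Membership (DCMM) model of \cite{jin2024}, and call the resulting transfer procedure TDCMM.

Their main result, Theorem 1, bounds the risk of the oracle TDCMM estimator by the sum of a private term, four shared terms and a power-iteration term. In this article we give an elementary analysis of the same estimator. The analysis shows that the printed bound omits three sources of error and one amplification factor. We therefore prove a corrected theorem, deduce the printed inequality in the regimes where the omissions are harmless, and disprove it in general.

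\subsection{Closely Related Works}

Averages of spectral projectors were analyzed by \cite{fan2019} for distributed principal component analysis and by \cite{zheng2022} for multiple networks. \cite{li2024} followed the averaging by a fine-tuning step, and traced the gain from transfer to the enlarged gap. The bias analysis of \cite{fan2019} rests on a high-order Davis--Kahan theorem, their Lemma 2; see \cite{xia2019} for the full series. Our Lemma \ref{lem:pert} combines a standard bound in the style of \cite{wedin1972} with the low-rank case of that expansion, which we derive in a few lines.

The sketching scheme comes from \cite{halko2011}, \cite{chen2016} and the FADI method of \cite{shen2023}. We borrow the partition of a Gaussian matrix into head and tail blocks from \cite{halko2011}. The reflection argument showing that a sketch is unbiased is due to \cite{chen2016} and \citet[Theorem 2]{fan2019}. For the randomized range finder, angle bounds in terms of the whole spectral tail appear in \cite{dong2022} and \cite{wang2026}.

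Two of the effects behind our counterexamples are known in other models. \cite{yang2025} and \cite{lilyu2025} exhibit a bias in shared-subspace estimation that does not vanish as the number of matrices grows. \cite{huang2026} show that mixing between shared and private signals amplifies the error of a transferred subspace.

\subsection{Main Contributions}

First, we prove the corrected bound, Theorem \ref{thm:main}. The main simplification is to measure the distance of each averaged matrix from a projector in the Frobenius norm. In this norm, sketching and power iteration enlarge the expected error by at most an absolute constant, whatever the size of that error. There is thus no exceptional event for the network noise to avoid, and no exponential remainder or factor $\sqrt{d/p}$ arises. The fine-tuning step is handled by a deterministic inequality, so sample splitting plays no role. Beyond classical matrix inequalities, the proof quotes one bound on the least singular value of a Gaussian matrix.

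Second, Corollary \ref{cor:printed} recovers the printed inequality under explicit conditions, and Theorem \ref{thm:false} shows that it fails in general.

The main text of \cite{he2026} contains no proof of their theorem. We have not had access to their supplement and know of no other proof. Our comparisons therefore refer to their stated hypotheses and to the earlier analyses above.

\subsection{Organization and Notations}

\textit{\textbf{Organization}}: Section \ref{sec:method} recalls the model and the estimator. Section \ref{sec:theory} states the results, and Section \ref{sec:concl} concludes. Appendix \ref{app:upper} proves the upper bounds and Appendix \ref{app:lower} gives the counterexamples.

\textit{\textbf{Notations}}: We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\sigma_j(Y)$ for the $j$-th largest singular value and $Y^+$ for the pseudoinverse. Projectors are orthogonal, and $Q^\perp=I-Q$. The projector onto the top $k$ left singular vectors of $Y$ is $\cT_k(Y)$. Ties are broken measurably, and eigenvectors are used when $Y$ is symmetric. A Gaussian matrix has independent $N(0,1)$ entries. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on the constants in the assumptions.

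\section{Methodology}\label{sec:method}

\subsection{Review of the Model}

We observe independent symmetric $d\times d$ adjacency matrices $X_m$, $m\in\{1\}\cup\cI$. The target is $X_1$, and there are $n=|\cI|\ge1$ sources. The entries on and above the diagonal are independent Bernoulli variables, with
\[
\E X_m=H_m=\Theta^m\Pi^mP^m(\Pi^m)^\top\Theta^m,\qquad \operatorname{rank}H_m=K_m .
\]
Here $\Theta^m=\operatorname{diag}(\theta^m)$ holds the degree parameters, the rows of $\Pi^m$ are membership vectors and $P^m$ is the connectivity matrix. Put $E_m=X_m-H_m$.

The projector $Q_m$ onto the column space of $H_m$ splits as $Q_m=U_m+V_m$. The shared projector $U_m$ has rank $K_s$, with $1\le K_s<K_1$, and the private projector $V_m$ satisfies $U_mV_m=0$. We abbreviate $U=U_1$ and $V=V_1$. The goal is to estimate $Q_1$.

\subsection{Oracle TDCMM Algorithm}

Let $J\subseteq\{1\}\cup\cI$ be a fixed set with $|J|\ge(n+1)/3$. Draw independent Gaussian matrices $\Omega_1,\dots,\Omega_L\in\mathbb R^{d\times p}$ and $\Omega^F\in\mathbb R^{d\times p'}$. For an integer $q\ge1$, the shared estimate $W$ is given by
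\[
A=\frac1{|J|}\sum_{m\in J}\cT_{K_m}(X_m),\qquad
B=\frac1L\sum_{l=1}^L\cT_{K_s}(A\Omega_l),\qquad
W=\cT_{K_s}(B^q\Omega^F).
\]
Construct $W'$ in the same way from a set $J'$. Fine-tuning gives
\[
Z=\cT_{K_1-K_s}(W^\perp X_1W'^\perp),\qquad \widetilde Q=W+Z,
\]
where the singular vectors are taken in the range of $W^\perp$.

In the notation of \cite{he2026}, $Q_1=\Xi_1\Xi_1^\top$ and $\widetilde Q=\tilde\Xi_1^F(\tilde\Xi_1^F)^\top$. Their theory takes $J$ and $J'$ to be the two halves of $\{1\}\cup\cI$, while their practical version uses all networks and $W'=W$. We cover both. Their Algorithm 1 displays the exact step $W=\cT_{K_s}(B)$. Our results hold for that variant too, with \eqref{eq:DK} below in place of Lemma \ref{lem:power}.

\section{Statistical Theory}\label{sec:theory}

\subsection{Basic Assumptions}

Let $\lambda_1=\|H_1\|_2$ be the Perron eigenvalue of $H_1$, with unit eigenvector $\xi$. The original and the enlarged gaps are
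\[
\Delta=\sigma_{K_1}(H_1),\qquad d_p=\sigma_{K_1-K_s}(H_1^p),\qquad\text{where }H_1^p=U^\perp H_1U^\perp=VH_1V .
\]

\begin{assumption}\label{ass:noise}
For every $m$, $\E\|E_m\|_2^2\lesssim r^2$.
\end{assumption}

\begin{assumption}\label{ass:share}
For every $m$, $\|U_m-U\|_F\le h$. Moreover, $\|(n+1)^{-1}\sum_mV_m\|_2\le g_M$.
\end{assumption}

\begin{assumption}\label{ass:gap}
We have $d_p>0$ and $\sigma_2(H_1)\lesssim d_p$.
\end{assumption}

\begin{assumption}\label{ass:extra}
For every $m$, $\sigma_{K_m}(H_m)\gtrsim\Delta$ and $K_m-K_s\lesssim1$.
\end{assumption}

Assumptions \ref{ass:noise}--\ref{ass:gap} are part of the hypotheses of \citet[Theorem 1]{he2026}, which we call the \emph{original hypotheses}. These require in addition that
\begin{itemize}
\item $\theta^m_{\max}\asymp\theta^1_{\max}$, $\|\theta^m\|_1\asymp\|\theta^1\|_1$, and $g_M\to0$ as $n\to\infty$;
\item $\|E_m\|_2$ has sub-exponential norm $\lesssim r\asymp(\theta^1_{\max}\|\theta^1\|_1)^{1/2}$;
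\item $\lambda_1\asymp\lambda_1-\sigma_2(H_1)\asymp\|\theta^1\|_2^2/K_1$ and $\Delta\ll d_p\ll\lambda_1$;
\item $d\gg p'\ge\max(2K_s,K_s+7)$ and $p\ge\max(2K_s,K_s+8q-1)$.
\end{itemize}

Assumption \ref{ass:extra} is not stated there. Its first part makes $\Delta$ a lower bound for the signal of every network. The original hypotheses put no lower bound on the scale of $P^m$ for $m\in\cI$, and so allow the sources to be empty graphs with high probability. Its second part treats the private ranks as constants, since they do not appear in the printed bound. The end of the proof of Theorem \ref{thm:main} gives the dependence on them. The shared rank $K_s$ may grow.

\subsection{Oracle TDCMM}

Put $\eps=r/\Delta$ and
\[
R=\sqrt{\frac{K_s}{n}}\,\eps+\sqrt{K_s}\,\eps^2+h .
\]
Theorem 1 of \cite{he2026} asserts that the original hypotheses imply
\begin{equation}\label{eq:printed}
\E\|\widetilde Q-Q_1\|_F\lesssim\frac r{d_p}+\mathbf S+\mathbf F,
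\end{equation}
where, for a constant $c>0$,
\begin{align*}
\mathbf S&=\sqrt{\frac{K_sd}{Lnp}}\,\eps+\sqrt{\frac{K_s}n}\,\eps+\sqrt{K_s}\exp\Big(-\frac c{8R}\sqrt{\frac pd}\Big)+\sqrt{\frac{K_sd}{Lp}}\,h,\\
\mathbf F&=\sqrt{\frac{K_sd}p}\Big(2\sqrt{\frac d{p'}}\,R\Big)^q .
\end{align*}
The corrected statement is as follows.

\begin{theorem}[Oracle TDCMM]\label{thm:main}
Let Assumptions \ref{ass:noise}--\ref{ass:extra} hold and let $p,p'\ge\max(2K_s,8)$. There are constants $c_0,C_0>0$ such that, if $g_M\le c_0$, then for all $L,q\ge1$,
\begin{equation}\label{eq:main}
\E\|\widetilde Q-Q_1\|_F\lesssim\frac r{d_p}+\kappa\,(R+G),
\end{equation}
where
\[
\kappa=\Big(\|V\xi\|_2^2+\frac{d_p}{\lambda_1}\Big)^{-1/2},\qquad
G=\sqrt{\frac{K_sg_M}{Lp}}+\Big(\frac{C_0K_sg_M}p\Big)^q .
\]
\end{theorem}

Under the original hypotheses, $g_M\le c_0$ holds for all large $n$. The factor $\kappa$ is bounded whenever a fixed fraction of the Perron vector is private. This includes the example with which \cite{he2026} motivate fine-tuning, where the private eigenvalues are the largest. The term $G$ is the error that the private subspaces leave in the sketches. The first, third and fourth terms of $\mathbf S$, and the term $\mathbf F$, do not occur in \eqref{eq:main}.

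\begin{corollary}\label{cor:printed}
Suppose that the original hypotheses and Assumption \ref{ass:extra} hold, with $g_M\le c_0$. Then \eqref{eq:printed} holds in each of the following cases.
\begin{enumerate}
\item[(a)] $\kappa(R+G)\lesssim r/d_p$. In this case the risk is $O(r/d_p)$.
\item[(b)] $\kappa\lesssim1$, $n\eps^2\lesssim1$, $Lp\lesssim d$, $q\ge\log d$ and $g_M\lesssim\max(Lp/d,\,1/n)$.
\end{enumerate}
\end{corollary}

Case (a) is the main message of \cite{he2026}: once the shared subspace is estimated well enough, $d_p$ replaces $\Delta$ in the rate. In case (b), the condition on $g_M$ is automatic when $Lp\asymp d$. The next theorem shows that some such restrictions are needed.

\begin{theorem}\label{thm:false}
There are sequences of models and tuning parameters, satisfying the original hypotheses and Assumption \ref{ass:extra}, along which
\[
\frac r{d_p}+\mathbf S+\mathbf F\asymp\frac{\log d}{\sqrt d}
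\qquad\text{but}\qquad
\E\|\widetilde Q-Q_1\|_F\gtrsim d^{-1/3}.
\]
Hence \eqref{eq:printed} is false in general. Moreover, even with $\mathbf S+\mathbf F$ added to its right-hand side, \eqref{eq:main} becomes false after any one of the following changes: (i) deleting $h$; (ii) replacing $\kappa$ by $1$; (iii) deleting $G$; (iv) deleting $\sqrt{K_s}\,\eps^2$.
\end{theorem}

The first failure is the easiest to see. If all sources are tilted away from the target by the same angle, the estimator inherits the tilt. More sketches cannot remove it, although the term of $\mathbf S$ that is linear in $h$ vanishes as $L\to\infty$.

\section{Conclusions and Future Work}\label{sec:concl}

The gain from the enlarged gap in oracle TDCMM is real, and it follows from a few matrix identities and moment calculations. The printed bound must, however, be amended by $h$, $\sqrt{K_s}\,\eps^2$, $G$ and $\kappa$. We have not examined the parameter bounds or the non-oracle theorem of \cite{he2026}, and any use of \eqref{eq:printed} in them should be revisited. It would also be useful to remove the term $\eps^2$ by debiasing each projector before pooling.

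\appendix

\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:printed}}\label{app:upper}

Write $k=K_s$. We use the following classical facts \citep[see][]{stewart1990}.
\begin{itemize}
\item Projectors of equal rank satisfy $\|Q-Q'\|_2=\|Q^\perp Q'\|_2$ and $\|Q-Q'\|_F=\sqrt2\|Q^\perp Q'\|_F$.
\item (Eckart--Young) If $\operatorname{rank}Y_0\le k$, then $\|\cT_k(Y)^\perp Y\|\le\|Y-Y_0\|$ in both norms.
\item (Hoffman--Wielandt) The ordered eigenvalues of symmetric $B,\bar B$ satisfy $\sum_j(\lambda_j(B)-\lambda_j(\bar B))^2\le\|B-\bar B\|_F^2$.
\end{itemize}
For positive semidefinite $B,\bar B$, the Davis--Kahan theorem in the form of \citet[Theorem 2]{yu2015} gives
\begin{equation}\label{eq:DK}
\|\cT_k(B)-\cT_k(\bar B)\|_F\le\frac{2\sqrt2\,\|B-\bar B\|_F}{\lambda_k(\bar B)-\lambda_{k+1}(\bar B)} .
\end{equation}

Finally, a $j\times p$ Gaussian matrix with $\nu=p-j+1\ge5$ satisfies $\Prob(\sigma_j\le t\sqrt p)\le(ept/\nu)^\nu$ for $t>0$; see \citet[Proposition 10.4]{halko2011}, based on \cite{chen2005}. Let $\Omega_{\rm h}$ be a $k\times p$ Gaussian matrix with $p\ge\max(2k,8)$. Adding rows until $j=\lfloor p/2\rfloor$ can only decrease the least singular value. Hence
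\begin{equation}\label{eq:gauss}
\Prob\big(\sigma_k(\Omega_{\rm h})\le t\sqrt p\big)\le(2et)^{p/2+1},
\qquad\text{and so}\qquad
\E\,\sigma_k(\Omega_{\rm h})^{-4}\lesssim p^{-2}.
\end{equation}

\subsection{Pooling}

\begin{lemma}\label{lem:pert}
Let $H$ have rank $K$ and column projector $Q$. Put $X=H+E$ and $\widehat Q=\cT_K(X)$.
\begin{enumerate}
\item[(a)] In both norms, $\|\widehat Q^\perp Q\|\le2\|E\|/\sigma_K(H)$.
\item[(b)] If $H$ and $E$ are symmetric and $\eta=\|E\|_2/\sigma_K(H)$, then
\[
\|\widehat Q-Q-Q^\perp EH^+-H^+EQ^\perp\|_F\le14\sqrt K\,\eta^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Since $Q=HH^+$, we have $\widehat Q^\perp Q=(\widehat Q^\perp X-\widehat Q^\perp E)H^+$. Eckart--Young gives $\|\widehat Q^\perp X\|\le\|E\|$, which proves (a).

For (b), put $D=\widehat Q-Q$, so that $\|D\|_2\le2\eta$. As $\widehat Q$ commutes with $X$ and $H^+=QH^+$, the same identity reads
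\[
DQ=Q^\perp EH^+-DEH^+-(\widehat Q^\perp X)(\widehat Q^\perp Q)H^+ .
\]
Each of the last two terms has rank at most $K$ and spectral norm at most $2\eta^2$. Now $\widehat Q^2=\widehat Q$ gives $D=DQ+(DQ)^\top+D^2$, and $\|D^2\|_F\le4\sqrt{2K}\eta^2$.
\end{proof}

Apply (b) to each network and put $\bar Q=|J|^{-1}\sum_{m\in J}Q_m$. The linear terms are independent and centered, and each has expected squared Frobenius norm $O(k\eps^2)$. Therefore
\begin{equation}\label{eq:pool}
\E\|A-\bar Q\|_F\lesssim\sqrt{k/n}\,\eps+\sqrt k\,\eps^2 .
\end{equation}

\subsection{Random Projection}

In this subsection $U$ is any projector of rank $k$. Expectations are over the Gaussian matrices only, and all constants are absolute.

\begin{lemma}\label{lem:power}
Let $B,\bar B$ be fixed positive semidefinite matrices. If $\bar B$ commutes with $U$ and $\|\bar B-U\|_F\le\rho\le1/4$, then
\[
\E\|\cT_k(B^q\Omega^F)-U\|_F\lesssim\|B-\bar B\|_F+(4\rho)^q .
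\]
\end{lemma}

\begin{proof}
Put $\zeta=\|B-\bar B\|_F$, and let $\mu_j,\bar\mu_j$ be the decreasing eigenvalues of $B,\bar B$. We have $\cT_k(\bar B)=U$, $\bar\mu_k\ge3/4$ and $\sum_{j>k}\bar\mu_j^2\le\rho^2$. By \eqref{eq:DK}, $\|\cT_k(B)-U\|_F\lesssim\zeta$. Let $a$ be the number of $j\le k$ with $\mu_j\ge1/2$. Hoffman--Wielandt gives $k-a\le16\zeta^2$.

In an eigenbasis of $B$, the matrix $Y=B^q\Omega^F$ has rows $\mu_j^q\omega_j^\top$, with independent standard Gaussian vectors $\omega_j$. Let $\Omega_{\rm h}$ have rows $\omega_1^\top,\dots,\omega_k^\top$. If $a\ge1$, then $\sigma_a(Y)\ge2^{-q}\sigma_k(\Omega_{\rm h})$. So row $j$ of the matrix of the top $a$ left singular vectors of $Y$ has norm at most
\[
\min\big\{1,\ (2\mu_j)^q\|\omega_j\|_2/\sigma_k(\Omega_{\rm h})\big\}.
\]
The next $k-a$ singular vectors have total squared norm $k-a$. For $j>k$, $\omega_j$ is independent of $\Omega_{\rm h}$, so \eqref{eq:gauss} yields
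\[
\E\|\cT_k(B)^\perp\cT_k(Y)\|_F^2\lesssim k-a+\sum_{j>k}\min(1,2\mu_j)^{2q}.
\]
Since $2\mu_j\le\max(4|\mu_j-\bar\mu_j|,4\bar\mu_j)$, the $j$-th summand is at most $16(\mu_j-\bar\mu_j)^2+(4\bar\mu_j)^{2q}$. The right-hand side is thus at most $32\zeta^2+(4\rho)^{2q}$.
\end{proof}

\begin{lemma}\label{lem:sketch}
If $A$ is positive semidefinite and $\|A-U\|_F\le\tau\le1/32$, then
\[
\E\|\cT_k(A)^\perp\cT_k(A\Omega_1)\|_F^2\lesssim k\tau^2/p .
\]
\end{lemma}

\begin{proof}
In an eigenbasis of $A$, split $Y=A\Omega_1$ into its first $k$ rows $Y_{\rm h}=\Lambda_{\rm h}\Omega_{\rm h}$ and the remaining rows $Y_{\rm t}=\Lambda_{\rm t}\Omega_{\rm t}$. By Hoffman--Wielandt, $\|\Lambda_{\rm t}\|_F\le\tau$ and $\lambda_k(A)\ge1/2$. Thus $\sigma_k(Y)\ge\sigma:=\sigma_k(\Omega_{\rm h})/2$.

Let $\Phi D\Psi^\top$ be the rank-$k$ truncated singular value decomposition of $Y$. We must bound the tail block $\Phi_{\rm t}=Y_{\rm t}\Psi D^{-1}$. Let $\Gamma$ project onto the row space of $\Omega_{\rm h}$. From $\Psi=Y^\top\Phi D^{-1}$ we get $\Gamma^\perp\Psi=\Gamma^\perp Y_{\rm t}^\top\Phi_{\rm t}D^{-1}$, and hence
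\[
\Phi_{\rm t}=Y_{\rm t}\Gamma\Psi D^{-1}+Y_{\rm t}\Gamma^\perp Y_{\rm t}^\top\Phi_{\rm t}D^{-2}.
\]
With $N=Y_{\rm t}\Gamma^\perp Y_{\rm t}^\top-(p-k)\Lambda_{\rm t}^2$, this gives
\[
\|\Phi_{\rm t}\|_F\le\frac{\|Y_{\rm t}\Gamma\|_F}\sigma+\frac{\|N\|_F}{\sigma^2}+\frac{p\tau^2}{\sigma^2}\|\Phi_{\rm t}\|_F .
\]
Given $\Omega_{\rm h}$, the mean of $\|Y_{\rm t}\Gamma\|_F^2$ is at most $k\tau^2$. Also $N$ is a centered Wishart matrix, so the conditional mean of $\|N\|_F^2$ is $(p-k)\{(\tr\Lambda_{\rm t}^2)^2+\tr\Lambda_{\rm t}^4\}\le2p\tau^4$. If $\sigma^2\ge2p\tau^2$, absorb the last term into the left-hand side. Otherwise use $\|\Phi_{\rm t}\|_F^2\le k$. By \eqref{eq:gauss} and $16\tau\le1/2$,
\[
\E\|\Phi_{\rm t}\|_F^2\lesssim\frac{k\tau^2}p+\frac{\tau^4}p+k(16\tau)^{p/2+1}\lesssim\frac{k\tau^2}p. \qedhere
\]
\end{proof}

\begin{proposition}\label{prop:shared}
Let $B$ and $W$ be computed from a fixed positive semidefinite matrix $A$ with $\|A-U\|_F\le\tau$.
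\begin{enumerate}
\item[(a)] For every $\tau$, $\E\|W-U\|_F\lesssim\tau$.
\item[(b)] If $\tau$ is below a suitable absolute constant, then
\[
\E\|W-\cT_k(A)\|_F\lesssim\sqrt{k\tau^2/(Lp)}+(Ck\tau^2/p)^q .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Put $B_l=\cT_k(A\Omega_l)$.

(a) Lemma \ref{lem:pert}(a) gives $\|B_l-U\|_F\le2\sqrt2\|(A-U)\Omega_l\|_F/\sigma_k(U\Omega_l)$. By Cauchy--Schwarz and \eqref{eq:gauss}, $\E\|B-U\|_F\lesssim\tau$. Apply Lemma \ref{lem:power} conditionally on $B$, with $\bar B=U$ and $\rho=0$.

(b) Put $\widehat U=\cT_k(A)$, $\bar B=\E B_1$ and $v=\E\|\widehat U^\perp B_1\|_F^2$. Lemma \ref{lem:sketch} gives $v\lesssim k\tau^2/p$, so we may assume $v\le1/8$. The nonzero singular values of $A\Omega_1$ are almost surely distinct, so no tie affects $B_1$. The reflection $O=2\widehat U-I$ commutes with $A$ and preserves the law of $\Omega_1$. Hence $O\bar BO=\bar B$, that is, $\bar B$ commutes with $\widehat U$. Consequently
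\[
\bar B-\widehat U=\widehat U^\perp\bar B\widehat U^\perp-\widehat U(I-\bar B)\widehat U
\]
is a difference of two positive semidefinite matrices of trace $v$, and $\|\bar B-\widehat U\|_F\le2v$. By independence,
\[
\E\|B-\bar B\|_F^2\le L^{-1}\E\|B_1-\widehat U\|_F^2=2v/L .
\]
Apply Lemma \ref{lem:power} with $\widehat U$ in place of $U$ and $\rho=2v$.
\end{proof}

\subsection{Fine-Tuning}

We return to $U=U_1$.

\begin{lemma}\label{lem:tune}
Let $W,W'$ be any projectors of rank $k$, and put $\delta=\max(\|W-U\|_2,\|W'-U\|_2)$. Under Assumption \ref{ass:gap},
\[
\|\cT_{K_1-k}(W^\perp X_1W'^\perp)-V\|_2\lesssim\|E_1\|_2/d_p+\kappa\delta .
\]
\end{lemma}

\begin{proof}
We compare $H_1$ with a matrix of rank $K_1-k$ that has the same private block. Write $H_1=\lambda_1\xi\xi^\top+H'$, where $\|H'\|_2\lesssim d_p$. Put $u=U\xi$, $v=V\xi$ and
\[
T=V+\kappa^2uv^\top,\qquad N=H_1-TH_1T^\top=H_1-TH_1^pT^\top .
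\]
Since $\kappa\ge2^{-1/2}$ and $\kappa\|v\|_2\le1$, we have $\|T\|_2\lesssim\kappa$ and $\|T\xi\|_2\le1$. Also $U^\perp T=V$, and the definition of $\kappa$ gives $\lambda_1(\xi-T\xi)=\kappa^2d_pu$. It follows that
\begin{gather*}
\|N\|_2\le2\lambda_1\|\xi-T\xi\|_2+(1+\|T\|_2^2)\|H'\|_2\lesssim\kappa^2d_p,\\
NU^\perp=(I-T)H_1V=\kappa^2d_puv^\top+(I-T)H'V .
\end{gather*}
The second line gives $\|NU^\perp\|_2\lesssim\kappa d_p$ and $U^\perp NU^\perp=Q_1^\perp H_1V=0$.

We may assume $\delta\|T\|_2\le1/2$, since otherwise the claim is trivial. Expanding $W^\perp=U^\perp+(U-W)$, and likewise $W'^\perp$, we obtain
\[
\|W^\perp NW'^\perp\|_2\lesssim\kappa d_p\delta+\kappa^2d_p\delta^2\lesssim\kappa d_p\delta,
\qquad
\|W^\perp T-V\|_2\le\delta\|T\|_2\le\tfrac12 .
\]
The second bound also holds for $W'$. So $Y_0=(W^\perp T)H_1^p(W'^\perp T)^\top$ has rank $K_1-k$ and $\sigma_{K_1-k}(Y_0)\ge d_p/4$. Its column projector $V_0$ satisfies
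\[
\|V_0-V\|_2=\|V_0^\perp(V-W^\perp T)\|_2\lesssim\kappa\delta .
\]
As $W^\perp X_1W'^\perp-Y_0=W^\perp(N+E_1)W'^\perp$, Lemma \ref{lem:pert}(a) completes the proof.
\end{proof}

\subsection{Completion of the Proofs}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $K_p=\max_m(K_m-k)$, $\bar V=|J|^{-1}\sum_{m\in J}V_m$ and $A_0=U+U^\perp\bar VU^\perp$. Then
\[
\|A_0-U\|_F^2\le\|\bar V\|_2\tr\bar V\le3K_pg_M=:\gamma^2 .
\]
Since $V_mU=V_m(U-U_m)$, we have $\|\bar VU\|_F\le h$, and so $\|\bar Q-A_0\|_F\le3h$. By \eqref{eq:pool}, the variable $\alpha=\|A-A_0\|_F$ satisfies $\E\alpha\lesssim R$.

Condition on $A$. If $\alpha>\gamma$, Proposition \ref{prop:shared}(a) with $\tau=2\alpha$ bounds the conditional mean of $\|W-U\|_F$ by $O(\alpha)$. If $\alpha\le\gamma$, part (b) applies with $\tau=2\gamma$ once $c_0$ is small, and \eqref{eq:DK} applied to $A,A_0$ gives $\|\cT_k(A)-U\|_F\lesssim\alpha$. The conditional mean is then $O(\alpha+G)$. Hence
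\[
\E\|W-U\|_F\lesssim R+G,
\]
and the same holds for $W'$. Finally,
\[
\|\widetilde Q-Q_1\|_F\le\|W-U\|_F+\sqrt{2K_p}\,\|Z-V\|_2,
\]
and Lemma \ref{lem:tune} gives \eqref{eq:main}.
\end{proof}

The private ranks enter only through \eqref{eq:pool}, $\gamma$ and the last display. If they are unbounded, the theorem therefore holds with $g_M$ replaced by $K_pg_M$ and the right-hand side of \eqref{eq:main} multiplied by $K_p$. Lemma \ref{lem:sketch} and Proposition \ref{prop:shared}(b) serve only to sharpen the dependence on $g_M$. Part (a) alone gives \eqref{eq:main} with $\sqrt{g_M}$ in place of $G$, for every value of $g_M$.

\begin{proof}[Proof of Corollary \ref{cor:printed}]
Case (a) is immediate. In case (b), $n\eps^2\lesssim1$ and $Lp\lesssim d$ give $R\lesssim\mathbf S$. Next, $r^2\gtrsim\|\theta^1\|_2^2\asymp K_1\lambda_1$ and $\max(\Delta,d_p)\le\lambda_1\le d$. So both $\eps$ and $r/d_p$ are $\gtrsim\sqrt{k/d}$. The first term of $G$ is thus $O(r/d_p)$ if $g_M\lesssim Lp/d$, and is at most a multiple of the first term of $\mathbf S$ if $g_M\lesssim1/n$. We may take $C_0c_0\le1/e$, and then the second term of $G$ is at most $e^{-q}\le1/d\lesssim r/d_p$.
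\end{proof}

\section{Proof of Theorem \ref{thm:false}}\label{app:lower}

Let $d\to\infty$ through powers of $4$. Fix $J$ and $J'$, and set
\[
n=d,\qquad p=p'=\sqrt d,\qquad q=\lceil\log d\rceil,\qquad b=1/\log d .
\]
Take $L=1$ in example (iii) and $L=d$ in the others. Divide the nodes into three consecutive blocks of sizes $d/4$, $d/4$ and $d/2$. Let $u,z,y$ be constant on these blocks, with values
\[
u:\ d^{-1/2}(1,1,1),\qquad z:\ d^{-1/2}(1,1,-1),\qquad y:\ (2/d)^{1/2}(1,-1,0),
\]
and put $w_i=(-1)^id^{-1/2}$. These four vectors are orthonormal.

Every network below is a degree-corrected block model with at most three communities and all $\theta_i^m\asymp1$. A symmetric matrix with independent, centered entries bounded by one has spectral norm at most $C(\sqrt d+t)$ with probability at least $1-4e^{-t^2}$ \citep[Corollary 4.4.8]{vershynin2018}. So the noise hypothesis holds with $r=\sqrt d$. In each example the construction gives
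\[
\lambda_1\asymp d,\quad \sigma_2(H_1)=d_p=db/8,\quad \Delta\ll d_p,\quad g_M\to0,\quad R\lesssim d^{-1/3},
\]
and every source has gap at least $\Delta$. Thus the original hypotheses and Assumption \ref{ass:extra} hold.

Since $\sqrt{d/p}\,R\lesssim d^{-1/12}$, both $\mathbf F$ and the exponential term of $\mathbf S$ decay faster than any power of $d$. The values of $\eps$ and $h$ below make the other terms of $\mathbf S$ of order $O(d^{-7/12})$. Hence
\[
r/d_p+\mathbf S+\mathbf F\asymp d^{-1/2}\log d .
\]
Except in example (iii), $g_M=1/(n+1)$ and $G=O(1/d)$. For the lower bounds we use $WZ=0$, which gives
\begin{equation}\label{eq:test}
\|\widetilde Q-Q_1\|_F\ge\max(\|Wf\|_2,\|Zf\|_2)\qquad\text{for every unit $f$ with }Q_1f=0 .
\end{equation}

The first three examples have $K_s=1$, $U=uu^\top$ and the three-block target
\[
H_1=\frac d8\big\{(u+sz)(u+sz)^\top+b^2zz^\top+b\,yy^\top\big\},\qquad s\in\{1/2,\sqrt b\}.
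\]
On the span of $u$ and $z$, the matrix in braces has determinant $b^2$ and leading eigenvector proportional to $u+sz+O(b^2)$. So $\Delta\asymp db^2$, $\eps\asymp d^{-1/2}\log^2d$ and $\kappa\asymp1/s$. Also $Q_1w=0$, and \eqref{eq:pool} gives $\E\|A-\bar Q\|_F\lesssim d^{-1}\log^4d$.

\paragraph{(i) The term $h$.}
Take $s=1/2$, $\phi=d^{-1/3}$ and $x=u\cos\phi+w\sin\phi$. Let every source have one community, with $H_m=(d/8)xx^\top$. Then $h=\sqrt2\sin\phi$ and $\|\bar Q-xx^\top\|_F\lesssim1/d$. Proposition \ref{prop:shared}(a), with $xx^\top$ in place of $U$, gives
\begin{equation}\label{eq:tilt}
\E\|W-xx^\top\|_F+\E\|W'-xx^\top\|_F\lesssim d^{-1}\log^4d .
\end{equation}
Thus $\E\|Ww\|_2\sim\phi$, and the risk is $\gtrsim d^{-1/3}$ by \eqref{eq:test}. This already disproves \eqref{eq:printed}. With $h$ deleted, the right-hand side of \eqref{eq:main} is $O(d^{-1/2}\log d)$.

\paragraph{(ii) The factor $\kappa$.}
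Keep these sources and take $s=\sqrt b$, so that \eqref{eq:tilt} still holds. With $x'=u\sin\phi-w\cos\phi$,
\[
(I-xx^\top)H_1(I-xx^\top)=\frac d8\big\{(sz+x'\sin\phi)(sz+x'\sin\phi)^\top+b^2zz^\top+b\,yy^\top\big\}.
\]
The top two eigenvalues of this matrix are at least $db/8$, and the third is at most $d\phi^2/8$. The top two eigenvectors are $y$ and $z\cos\psi+x'\sin\psi$, where
\[
\tan2\psi=\frac{2s\sin\phi}{s^2+b^2-\sin^2\phi},\qquad\text{so that }\psi\sim\phi/s .
\]
Let $Y_0$ be its best approximation of rank two. By \eqref{eq:tilt}, $\E\|W^\perp X_1W'^\perp-Y_0\|_2\lesssim\sqrt d$. Lemma \ref{lem:pert}(a) then gives
\[
\E\|Zw\|_2\ge\sin\psi\cos\phi-O(d^{-1/2}\log d)\gtrsim d^{-1/3}\sqrt{\log d}.
\]
With $\kappa$ replaced by $1$, the right-hand side of \eqref{eq:main} is $O(d^{-1/3})$.

\paragraph{(iii) The term $G$.}
Take $s=1/2$. In each of $J$ and $J'$, let a fraction $(1+o(1))b$ of the sources have $H_m=(d/8)(uu^\top+ww^\top/2)$. Let all other sources have $H_m=(d/8)uu^\top$. Then $h=0$, $g_M\asymp b$ and
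\[
\|A-uu^\top-b'ww^\top\|_F=O_p(d^{-1}\log^4d),\qquad b'\sim b .
\]
As $L=1$, $W$ is almost surely the leading eigenprojector of $p^{-1}A\Omega_1\Omega_1^\top A$. Up to $O_p(d^{-1}\log^4d)$, this matrix is supported on the span of $u$ and $w$. There it has diagonal entries $1+o_p(1)$ and $o_p(1)$, and off-diagonal entry $b'u^\top\Omega_1\Omega_1^\top w/p$. The variable $u^\top\Omega_1\Omega_1^\top w/\sqrt p$ is asymptotically standard normal. Diagonalizing the $2\times2$ matrix and using \eqref{eq:DK}, we get $\|Ww\|_2\gtrsim b/\sqrt p$ with probability bounded away from zero. The risk is therefore $\gtrsim d^{-1/4}/\log d$. With $G$ deleted, the right-hand side of \eqref{eq:main} is $O(d^{-1/2}\log d)$.

\paragraph{(iv) The term $\eps^2$.}
Let $\Theta$ be diagonal with entries $(2+(-1)^i)/\sqrt5$. Put $f_i=z_i/\sqrt5$ for even $i$ and $f_i=-3z_i/\sqrt5$ for odd $i$. Then $\Theta u$, $x=\Theta z$, $\Theta y$ and $f$ are orthonormal. Let every source have mean $H$ and the target have mean $H_1$, where
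\[
H=\frac d8\,\Theta(uu^\top+d^{-1/3}zz^\top)\Theta,\qquad H_1=H+\frac{db}8\,\Theta yy^\top\Theta .
\]
Here $K_s=2$, $U=HH^+$, $h=0$, $\kappa=\sqrt{\log d}$, $\Delta=d^{2/3}/8$ and $\eps\asymp d^{-1/6}$. Moreover, $Hx=\Delta x$ and $Q_1f=0$.

For one source $X=H+E$, put $D=\cT_2(X)-U$ and $\eta=\|E\|_2/\Delta$. Since $X$ commutes with $U+D$,
\[
\Delta\,f^\top Dx=f^\top Ex+f^\top EDx-f^\top DEx .
\]
Substituting Lemma \ref{lem:pert}(b) on the right gives
\[
f^\top Dx=\frac{f^\top Ex}\Delta+\frac{f^\top E^2x-f^\top E(U+\Delta H^+)Ex}{\Delta^2}+O(\eta^3).
\]
The first term is centered. Every bilinear form of $E$ in fixed unit vectors has variance $O(1)$, and $U+\Delta H^+$ has rank two and norm at most two. So $\E f^\top E(U+\Delta H^+)Ex=O(1)$.

The matrix $\E E^2$ is diagonal, with entries $t_i=\sum_jH_{ij}(1-H_{ij})$. The entries of $H$ lie in $[1/50,1/4]$ for large $d$, and row $2i$ is three times row $2i-1$. Hence $t_{2i}-t_{2i-1}\asymp d$. As $f_ix_i=3(-1)^i/(5d)$, we obtain $\E f^\top E^2x\asymp d$. Since $\E\eta^3\lesssim d^{-1/2}$, it follows that
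\[
\E f^\top Dx\asymp d/\Delta^2\asymp d^{-1/3}.
\]

The variance of $f^\top Dx$ is $O(\eps^2)$, and the target contributes $O(1/d)$ to $A$. By Chebyshev's inequality, $f^\top Ax\asymp d^{-1/3}$ with probability tending to one. By \eqref{eq:pool}, $\|A-U\|_F=O_p(d^{-1/3})$. Lemma \ref{lem:pert}(b), applied to $A=U+(A-U)$, and Proposition \ref{prop:shared}(b) now give
\[
f^\top Wx=f^\top Ax+o_p(d^{-1/3}).
\]
By \eqref{eq:test}, the risk is $\gtrsim d^{-1/3}$. With $\sqrt{K_s}\,\eps^2$ deleted, the right-hand side of \eqref{eq:main} is $O(d^{-1/2}\log d)$. \qed

\end{document}
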